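\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Nearly Tight Time Bounds for Approximating $k$ Paths\\ with the Minimum Expected Longest Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of $k$ source--sink paths that minimize the expected length of the longest one, in a capacitated network with independent random traversal times. The number $k$ is part of the input and the distributions are arbitrary. On networks of size $N$ and bounded treewidth, we compute a $(1+\eps)$-approximation in time $\exp((\log N)^{\tilde O(1/\eps)})$. Under the Exponential Time Hypothesis, time $\exp((\log N)^{\Omega(1/\eps)})$ is necessary, already on series-parallel networks. In particular, there is no polynomial-time approximation scheme. In contrast, if each capacity $u$ may be exceeded by $O(\sqrt{u\log N}+\log N)$, we obtain an efficient polynomial-time approximation scheme on every directed graph. Both schemes yield semi-bandit algorithms whose $(1+\eps)$-regret grows as $\sqrt{n\ln n}$ in the number $n$ of rounds.
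\end{abstract}

\section{Introduction}

A transfer that is split over several routes ends when its slowest part arrives. When delays are random, the routes should therefore minimize the expected maximum of their traversal times. Aoki and Nakamura \cite{AN} formulated the repeated choice of $k$ such routes under edge capacities as a semi-bandit problem, and bounded the regret of an optimistic algorithm. That algorithm solves the offline problem by exhaustive search in every round. They asked for efficient approximation algorithms, and for an online algorithm that uses one and keeps a regret guarantee.

The difficulty is that, among many paths, very unlikely delays decide the objective. In Table~\ref{tab:ex}, the two distributions of the length of a path are within $0.02$ in total variation, but the objectives differ by a factor of almost two. Tail probabilities must be known to a small \emph{relative} error, down to about $1/k$. Moreover, two rare delays can be harmless on different paths and harmful on the same path.

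\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
probability of a delay on each edge & $10^{-4}$ & $10^{-2}$\\
\midrule
expected length of one path & $0.0002$ & $0.02$\\
expected length of the longest path & $1.01$ & $2.00$\\
\bottomrule
\end{tabular}
\caption{$k=10^6$ paths cross two consecutive edges. A traversal takes time $1$ if it is delayed and time $0$ otherwise.}
\label{tab:ex}
\end{table}

We answer the two questions as follows. Let $N=|V|+|E|+k$.
\begin{enumerate}
\item With exact capacities and treewidth $w$, a $(1+\eps)$-approximation can be found in time
\[
\exp\Big((w\eps^{-1}\log N)^{O(\eps^{-1}\log^3(1/\eps))}\Big)
\]
times a polynomial in the input length (Theorem~\ref{thm:off}(1)).
\item The exponent of $\log N$ is optimal up to the factor $\log^3(1/\eps)$. Under the Exponential Time Hypothesis (ETH), time $\exp((\log N)^{1/(2\eps)-3})$ does not suffice, even when $w=2$. Polynomial time does not suffice for any ratio below $8/7$ (Theorem~\ref{thm:low}).
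\item If each capacity $u$ may be exceeded by $O(\sqrt{u\log N}+\log N)$, then $f(\eps)$ times a polynomial suffices on every directed graph (Theorem~\ref{thm:off}(2)).
\item Either scheme gives an online algorithm with $(1+\eps)$-regret of order $\sqrt{n\ln n}$ (Theorem~\ref{thm:on}). The lower bound on time also applies to online algorithms (Corollary~\ref{cor:low}).
\end{enumerate}

The algorithms rest on a summary of a path, called its \emph{signature}, which consists of $\tilde O(1/\eps)$ numbers of $O(\log\log N)$ bits each. Signatures can be combined when paths are concatenated, and they bound the tail probabilities to the required relative accuracy. The lower bound shows that a path can really carry this much information, and that a network can read it.

\section{Related Work}

With deterministic times and unit capacities, the offline problem is the min-max disjoint paths problem. Li, McCormick and Simchi-Levi \cite{LMS} proved it NP-hard for $k=2$. When $k$ is part of the input, Bhaskar et al.\ \cite{BEK} derive from \cite{DG} that acyclic graphs admit no polynomial-time $\log^{1-\eps}k$-approximation unless NP has quasi-polynomial algorithms. An approximation scheme must therefore restrict the graph or relax the capacities. They also give an $O(\log k)$-approximation for series-parallel graphs. A polynomial-time scheme is known for sequences of parallel edges \cite{DW}. We know of no earlier approximation scheme for series-parallel graphs with unbounded $k$, even with deterministic times.

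Stochastic load balancing on $k$ identical machines is the special case of a chain with one pair of parallel edges per job: a random edge of capacity $1$ and a zero edge of capacity $k-1$. Kleinberg, Rabani and Tardos \cite{KRT} gave a constant-factor approximation, and there are schemes for exponential \cite{GI} and Poisson \cite{DKLN} jobs. We take from \cite{KRT} the use of exponential moments and the separate treatment of very large values.

The closest technique is that of Li and Yuan \cite{LY}, who optimize over a single stochastic path using signatures based on compound Poisson approximation. Their error in probability is an additive constant, which is too coarse for the maximum of many paths. Our Poisson approximation (Lemma~\ref{lem:poi}) has relative error. We also use several standard ideas: merging summaries along dyadic intervals \cite{BS}, dynamic programming over counts of partial routes (see, e.g., \cite{JS}), writing a dynamic program as a linear program \cite{MRC}, and randomized rounding \cite{RT}.

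Our online algorithm, like that of \cite{AN}, is an instance of the SDCB policy of Chen et al.\ \cite{Chen}, which already allows an approximation oracle. Recent work sharpens the regret bounds for monotone stochastic problems \cite{HG,ZN}. Our contribution is the oracle and its complexity.

\section{Problem Formulation}

Let $G=(V,E)$ be a directed graph with source $s$ and sink $z$, possibly with parallel edges and without loops. Let $w$ be the treewidth of the underlying undirected graph. Edge $i$ has a capacity $u_i\in\mathbb N$ and a distribution $D_i$ on $[0,1]$. Each traversal of $i$ takes a fresh independent time $X_i\sim D_i$. The total time of a walk $q$ is $L(q)$.

For a list $\p=(p_1,\dots,p_k)$ of simple $s$--$z$ paths, let $a_i(\p)$ be the number of them that use $i$. Let $\F$ be the set of lists with $a_i(\p)\le u_i$ for all $i$, and assume $\F\neq\emptyset$. Put
\[
r_{\D}(\p)=\E\Big[\max_{1\le j\le k}L(p_j)\Big],\qquad
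\OPT=r_{\D}(\p^\star)=\min_{\p\in\F}r_{\D}(\p).
\]
Deleting cycles from a walk increases neither the objective nor the use of any edge, so our algorithms may construct walks.

In the \emph{offline} problem, each $D_i$ is given as a finite list of rational values and probabilities. We write $I$ for $N$ plus the length of the input.

In the \emph{online} problem of \cite{AN}, $\D$ is arbitrary and unknown. In round $t$ the player selects $\p(t)$ and observes the time of every traversal. The $\alpha$-regret is
\[
\mathfrak R_\alpha(n)=\E\Big[\sum_{t=1}^n r_{\D}(\p(t))\Big]-\alpha\, n\,\OPT .
\]
We write $K$ for the largest number of edges of a simple $s$--$z$ path.

We use ETH \cite{IP} through its consequence that 3-SAT on $n_0$ variables cannot be solved in time $2^{o(n_0)}$. Randomized ETH gives the same for bounded-error algorithms.

\section{Proposed Method}

Let $\eps$ be smaller than a suitable absolute constant, with $1/\eps$ an integer. We aim at the ratio $1+O(\eps)$ and rescale $\eps$ at the end. Constants in $O(\cdot)$ are absolute. Logarithms and exponentials are computed to polynomially many digits and rounded in the safe direction, which affects only these constants.

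\subsection{Rounded traversal times}

The case $\OPT=0$ is solved by a maximum flow on the edges whose time is always zero. Otherwise we try the $I^{O(1)}$ relevant powers of two as the unit of time. We may thus assume
\[
1/2<\OPT\le 1 .
\]
Traversal times may now exceed $1$. Set
\[
B=\eps^{-2},\quad \kappa=\eps^3,\quad \delta=\eps^7,\quad \delta_0=\eps^8,
\]
\[
\Y=\{\delta_0(1+\eps)^l: l\ge0\}\cap[\delta_0,1/\eps],\qquad
\X=\big(\{\eps(1+\eps)^l:l\ge0\}\cap[\eps,2B]\big)\cup\{B,2B\}.
\]
Let $g=|\Y|$, $J=2B/\delta_0$ and $m_0=20J^2g/\kappa$. Let $m$ be the least power of two with $m\ge gm_0$. Then $m=\eps^{-O(1)}$.

Define $X_i'\le X_i$ as follows. It is $0$ if $X_i>1/\eps$, it is $X_i$ if $X_i<\delta_0$, and otherwise it is $X_i$ rounded down to $\Y$. For a walk $q$, with sums taken over its traversals, let
\[
L'(q)=\sum_{i\in q}X'_i,\qquad M(q)=\E[L'(q)],\qquad H(q)=\sum_{i\in q}\E\big[X_i\mathbf 1\{X_i>1/\eps\}\big].
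\]

Suppose that $\pi_i=\P[X_i'\ge\delta]\le1/2$. Let $Y_i$ have the law of $X'_i$ given $X_i'<\delta$. Independently, run a Poisson process of rate $-\ln(1-\pi_i)$ for unit time. Give each arrival an independent \emph{jump} with the law of $X'_i$ given $X_i'\ge\delta$, and let $Z_i$ be the sum of the jumps. Jumps of size $y$ have rate $\nu_{i,y}\le2\P[X_i'=y]$. We can realize $X'_i$ as
\begin{equation}\label{eq:couple}
X_i'=\begin{cases}\text{the first jump}&\text{if there is one,}\\ Y_i&\text{otherwise.}\end{cases}
\end{equation}
In this coupling, $X_i'\le Y_i+Z_i$.

\subsection{Signatures}

A signature treats at most $m$ \emph{marked} edges of a walk almost exactly. On each other edge it replaces $X'_i$ by $Y_i+Z_i$. Let $h$ be a bound on the depth to which concatenations will be nested, and put
\[
\bar\theta=\eps^{-2}\ln\frac k\kappa,\qquad \Gamma=8B\bar\theta+\frac{4B}\delta,\qquad
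\eta=\frac{\kappa}{2\Gamma(h+1)},\qquad \xi=\frac{\kappa}{2gN^2},\qquad \eps'=\frac{\eps}{1+\log_2m}.
\]

We round a distribution on $[\eps/m,\infty]$ in two steps. First, round values up to the grid $(\eps/m)(1+\eps')^l$, $l\ge 0$. The grid ends at its first point that is at least $4B$, and larger values become $\infty$. Second, at every grid point, round the probability of exceeding it up to the set
\[
\big(\{(e^{l\kappa/m}-1)/k: l\ge0\}\cap[0,1]\big)\cup\{1\}.
\]
The result $\mathrm{Rd}(A)$ stochastically dominates $A$, and
\begin{equation}\label{eq:rd}
\P[\mathrm{Rd}(A)>(1+\eps')x]+\tfrac1k\le e^{\kappa/m}\big(\P[A>x]+\tfrac1k\big)\qquad(x\le4B).
\end{equation}

A \emph{signature} has three parts.
\begin{enumerate}[label=(S\arabic*)]
\item A \emph{tilt} $\theta_x\in[0,\bar\theta]$ for each $x\in\X$, which is a multiple of $\kappa/(4B)$.
\item \emph{Counters} $\hat H$, $\hat M$, $\hat\nu_y$ ($y\in\Y$, $y\ge\delta$) and $\hat\Lambda_x$ ($x\in\X$). A counter is always rounded up to $\{\xi(1+\eta)^l:l\ge0\}$. A signature with a counter above $\Gamma$ is discarded.
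\item Integers $0\le a\le b\le m$, and one rounded distribution for each maximal dyadic subinterval of $[a,b)$. The interval gives the positions of the marked edges in their order along the final walk.
\end{enumerate}

\paragraph{One edge.} For an edge $i$, choose any tilts and any $a$. The counters $\hat H$ and $\hat M$ start from $H(i)$ and $M(i)$. There are then two options.
\begin{itemize}
\item \emph{Marked.} The other counters start from $0$, $b=a+1$, and the stored distribution is $\mathrm{Rd}(X_i'+\eps/m)$.
\item \emph{Unmarked}, allowed only if $\pi_i\le1/2$. The other counters start from $\nu_{i,y}$ and $\ln\E[e^{\theta_xY_i}]$, and $b=a$.
\end{itemize}

\paragraph{Joining.} Two signatures can be joined if they have the same tilts and have intervals $[a,b)$ and $[b,b')$. We add the counters and round them. The new interval is $[a,b')$. As long as distributions $A_1,A_2$ are stored for the two halves of a dyadic interval, we replace them by $\mathrm{Rd}(A_1+A_2)$, with independent summands. A walk \emph{carries} $\sigma$ if $\sigma$ results from giving signatures to its edges and joining consecutive pieces in some order.

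\paragraph{Counting.} Parts (S1) and (S2) contain $O(\eps^{-1}\log(1/\eps))$ numbers. Part (S3) contains $O(\log m)$ distributions, each given by $O(\eps^{-1}\log^2(1/\eps))$ numbers. Every number has $(h\eps^{-1}\log N)^{O(1)}$ possible values. The number of signatures is therefore
\begin{equation}\label{eq:count}
\Sigma=(h\eps^{-1}\log N)^{O(\eps^{-1}\log^3(1/\eps))}.
\end{equation}

\paragraph{The certified time.} Let $\hat L_\sigma$ be the independent sum of three parts: the distributions stored in $\sigma$; a compound Poisson variable $\hat Z$ with jumps $y$ at rates $\hat\nu_y$; and a variable $\hat S\in[0,\infty]$ with
\[
\P[\hat S>v]=\min\Big\{1,\ \min_{x\in\X}e^{\hat\Lambda_x-\theta_xv}\Big\}\qquad(v\ge0).
\]
We write $\varphi(x)=(1+c\eps)x+c\eps$, where $c$ is the constant of Lemma~\ref{lem:sig} below.

\subsection{The oracle with exact capacities}

A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}N$ \cite{Kor}. It can be made binary, of width $O(w)$ and depth $O(\log N)$, in polynomial time \cite{BH}. Assign each edge to a bag that contains its ends.

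We turn the decomposition into a tree of operations whose leaves are the edges. At each bag, first take the \emph{union} of its children and of a balanced binary tree of its edges. Then \emph{eliminate}, one at a time, its vertices other than $s$ and $z$ that are not in the parent bag. This tree has height $h=O(w\log N)$. At any node, only $O(w)$ ends of the edges below it have not been eliminated.

The \emph{profile} of a collection of walks with signatures records the number of walks of each kind (start, end, signature). At each node we store one collection for every profile with entries at most $k$ that the following rules produce.
\begin{itemize}
\item At the leaf $i$, take at most $\min\{u_i,k\}$ copies of $i$, each with any of its signatures.
\item At a union, take the union of one stored collection from each child.
\item At the elimination of $v$, take a stored collection and match the walks that end at $v$ bijectively to those that start at $v$. Join every matched pair. All joins must be defined and none may give a closed walk. We enumerate only the number of pairs of each two kinds.
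\end{itemize}
The candidates are the collections at the root that consist of exactly $k$ walks, all from $s$ to $z$. They respect the capacities by the rule at the leaves.

\subsection{The oracle with relaxed capacities}

Here $G$ is arbitrary and $h=\lceil\log_2|V|\rceil$. An \emph{item} is a tuple (level, start, end, signature) with level in $\{0,\dots,h\}$. A \emph{rule} produces an item. At level $0$, a rule is an edge with one of its signatures. At a higher level, a rule consumes items of the previous level: it either copies one or joins two consecutive ones. At level $h$ we allow only $s$--$z$ items with $\hat M\le2$.

For each $x\in\X\cap[0,B]$, guess $\beta_x\in\{(e^{l\kappa}-1)/k:0\le l\le\lceil\kappa^{-1}\ln(k+1)\rceil\}$. Form a linear program with one nonnegative variable for each rule, and let $\omega_\sigma$ be the amount produced at level $h$ with signature $\sigma$. Minimize $\sum_\sigma \omega_\sigma\hat H_\sigma$ subject to the following constraints.
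\begin{itemize}
\item Every item below level $h$ is consumed in the amount in which it is produced, and $\sum_\sigma \omega_\sigma=1$.
\item The level-$0$ rules of each edge $i$ have total value at most $u_i/k$.
\item $\sum_\sigma \omega_\sigma\P[\hat L_\sigma>\varphi(x)]\le\beta_x$ for each $x\in\X\cap[0,B]$.
\end{itemize}
Each probability in the last constraint is a sum whose number of terms depends only on $\eps$.

A solution defines a random walk. Draw a top item according to $\omega$, and expand each item recursively by a rule that produces it, chosen in proportion to its value. By induction from the top, the expected number of uses of a rule equals its value. After cycles are deleted, the walk thus contains edge $i$ with probability at most $u_i/k$.

Draw $k$ such walks independently, and repeat the draw until
\begin{equation}\label{eq:relax}
a_i(\p)\le u_i+\sqrt{2u_i\ln(|E|/\eps)}+\ln(|E|/\eps)\qquad(i\in E).
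\end{equation}
By Bernstein's inequality and a union bound, a draw succeeds with probability at least $1-\eps$. Each guess with a feasible program gives one candidate.

\paragraph{Selecting a candidate.} Both oracles delete cycles and return the candidate of least estimated objective, over all units of time. To estimate $r_{\D}(\p)=\int_0^\infty\P[\max_jL(p_j)>x]\,dx$, use thresholds $x$ of ratio $1+\eps$, from $\eps\max_j\E[L(p_j)]$ up to the largest possible length. For each threshold, round all times down to multiples of $\eps x/|V|$ and compute the tail by convolution, truncated at $x$. The result lies between the true tails at $(1+\eps)x$ and at $x$. This gives $r_{\D}(\p)$ within a factor $1+O(\eps)$ in time $(I/\eps)^{O(1)}$.

\subsection{The online algorithm}

Algorithm~\ref{alg} calls either oracle on optimistic distributions. Here $T_i(t)$ is the number of samples of edge $i$ after round $t$, and $\hat F_i$ is the empirical distribution function of its samples so far.

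\begin{algorithm}[h]
\caption{SDCB with a signature oracle}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State For each $i$ with $T_i(t-1)=0$, let $\bar D_i$ be the point mass at $0$.
\State For each other $i$, let $c_{i,t}=\sqrt{3\ln t/(2T_i(t-1))}$, and let $\bar D_i$ have distribution function $\min\{1,\hat F_i+c_{i,t}\}$ on $[0,1]$.
\State Round the values of each $\bar D_i$ down, and its distribution function up, to multiples of $t^{-2}$.
\State Play the output $\p(t)$ of the oracle on $\bar\D$ and record the observed times.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Upper Bound}

The first lemma says that a signature bounds every walk that carries it, and that every path of an optimal solution has a signature for which the bound is nearly exact.

\begin{lemma}\label{lem:sig}
There is an absolute constant $c$ for which the following hold.
\begin{enumerate}[label=(\arabic*)]
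\item If a walk $q$ carries $\sigma$, then $H(q)\le\hat H_\sigma$, $M(q)\le\hat M_\sigma$, and $\hat L_\sigma$ stochastically dominates $L'(q)$.
\item Let $p$ be a simple path with $\E[L(p)]\le1$. Its edges can be given signatures such that every order of joining of depth at most $h$ yields a signature $\sigma$ with $\hat M_\sigma\le2$, $\hat H_\sigma\le(1+\eps)H(p)+\eps/k$, and
\[
\P[\hat L_\sigma>\varphi(x)]+\tfrac1k\le e^{c\kappa}\big(\P[L'(p)>x]+\tfrac1k\big)\qquad(0\le x\le B).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:sig}.\end{proof}

The second lemma passes from tail probabilities to the objective.

\begin{lemma}\label{lem:obj}
Let $q_1,\dots,q_k$ be independent random $s$--$z$ walks, each of which always has $M(q_j)\le2$. Suppose that $\sum_j\E[H(q_j)]\le(1+\eps)\sum_jH(p_j^\star)+\eps$ and that
\begin{equation}\label{eq:tails}
\P\big[\max_jL'(q_j)>\varphi(x)\big]\le\P\big[\max_jL'(p^\star_j)>x\big]+O(\kappa)\qquad(x\in\X\cap[0,B]).
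\end{equation}
Then $\E[r_{\D}(\q)]\le(1+O(\eps))\OPT$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:obj}.\end{proof}

\begin{theorem}\label{thm:off}
For every $\eps\in(0,1/2]$, the offline problem has the following algorithms.
\begin{enumerate}[label=(\arabic*)]
\item (exact capacities) A deterministic algorithm finds $\p\in\F$ with $r_{\D}(\p)\le(1+\eps)\OPT$ in time
\[
\exp\Big((w\eps^{-1}\log N)^{O(\eps^{-1}\log^3(1/\eps))}\Big)\,I^{O(1)}.
\]
\item (relaxed capacities) On every directed graph, a randomized algorithm with expected time $f(\eps)I^{O(1)}$ finds $k$ paths $\p$ that satisfy \eqref{eq:relax} and have $\E[r_{\D}(\p)]\le(1+\eps)\OPT$. In \eqref{eq:relax}, $\eps$ is replaced by a constant multiple of $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use an elementary fact. If $\gamma\ge1$ and probabilities $\alpha_j,\alpha'_j$ satisfy $\alpha'_j+1/k\le\gamma(\alpha_j+1/k)$, then
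\begin{equation}\label{eq:union}
1-\prod_{j=1}^k(1-\alpha'_j)\le1-\prod_{j=1}^k(1-\alpha_j)+2(\gamma-1).
\end{equation}
The left side is the probability of a union of independent events. Lowering each $\alpha'_j$ to $\min\{\alpha'_j,\gamma\alpha_j\}$ reduces it by at most $\gamma-1$. Keeping each event independently with probability $1/\gamma$ then reduces it by a factor of at most $\gamma$, and leaves probabilities at most $\alpha_j$.

Give the edges of each $p_j^\star$ the signatures of Lemma~\ref{lem:sig}(2).

(1) At a node of the tree of operations, consider the edges of $p^\star_1,\dots,p^\star_k$ below it, joined along their paths at the eliminated vertices. The paths are simple, so the profile of this collection has entries at most $k$. The signature of a join depends only on the two signatures joined. By induction, the table therefore holds some collection with this profile.

At the root we obtain a candidate $\q$ in which $q_j$ and $p_j^\star$ carry the same signature, for each $j$. Lemma~\ref{lem:sig} and \eqref{eq:union} give the hypotheses of Lemma~\ref{lem:obj}, so $r_{\D}(\q)\le(1+O(\eps))\OPT$. A node enumerates $(k+1)^{O(w^2\Sigma^2)}$ combinations, and \eqref{eq:count} gives the running time.

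(2) Join each $p_j^\star$ along a balanced binary tree, and let $\sigma_j$ be the result. Averaging the numbers of uses of the rules over $j$ satisfies the first two constraints of the program. It satisfies the third when $\beta_x$ is the least allowed value that is at least $\frac1k\sum_j\P[\hat L_{\sigma_j}>\varphi(x)]$. Consider this guess.

The value of the program is at most $\frac1k\sum_j\hat H_{\sigma_j}$, which gives the hypothesis on $H$ in Lemma~\ref{lem:obj}. Put $\alpha_j=\P[L'(p^\star_j)>x]$, and let $\bar\alpha$ be their average. By Lemma~\ref{lem:sig}, a sampled walk $q$ satisfies
\[
\P[L'(q)>\varphi(x)]+\tfrac1k\le\beta_x+\tfrac1k\le e^{(c+1)\kappa}\big(\bar\alpha+\tfrac1k\big).
\]
The inequality of arithmetic and geometric means gives $1-(1-\bar\alpha)^k\le1-\prod_j(1-\alpha_j)$. Together with \eqref{eq:union}, this proves \eqref{eq:tails}. One draw thus has expected objective at most $(1+O(\eps))\OPT$. Conditioning on \eqref{eq:relax} multiplies this by at most $1/(1-\eps)$.

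The number of signatures and the number of guesses are at most $(\eps^{-1}\log N)^{O(\eps^{-1}\log^3(1/\eps))}$. This is at most $f_1(\eps)N$ for some function $f_1$, which gives the running time.
\end{proof}

If all times are deterministic, one counter for the length, with $\eta=\eps/(h+1)$, is a sufficient signature. The same dynamic program then takes time $\exp((w\eps^{-1}\log N)^{O(1)})I^{O(1)}$. Section~\ref{sec:low} shows that no such bound is possible for random times.

\begin{theorem}\label{thm:on}
With either oracle of Theorem~\ref{thm:off}, Algorithm~\ref{alg} has
\[
\mathfrak R_{1+\eps}(n)=O\big(\sqrt{kK|E|\,n\ln n}+kK|E|\big).
\]
Round $t$ makes one oracle call, with $I=(Nt)^{O(1)}$. The first oracle always plays in $\F$, and the second always satisfies \eqref{eq:relax}.
\end{theorem}

\begin{proof}
We follow the distribution-independent analysis of \cite{AN,Chen}. The DKW inequality \cite{Mas} says that the empirical distribution function of $l$ samples has uniform error above $\zeta$ with probability at most $2e^{-2l\zeta^2}$. Since $T_i(t-1)\le kt$, some edge has error above $c_{i,t}$ in round $t$ with probability at most $2k|E|t^{-2}$. Such rounds contribute $O(kK|E|)$ in total.

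In any other round, $D_i$ stochastically dominates $\bar D_i$ for every $i$. Their means differ by at most $\Delta_{i,t}=\min\{1,2c_{i,t}\}+2t^{-2}$, where $c_{i,t}=\infty$ for an unobserved edge. Coupling each traversal monotonically gives
\[
0\le r_{\D}(\p)-r_{\bar\D}(\p)\le\sum_ia_i(\p)\Delta_{i,t}
\]
for every list $\p$. In expectation over the oracle, $r_{\bar\D}(\p(t))\le(1+\eps)r_{\bar\D}(\p^\star)\le(1+\eps)\OPT$. It remains to bound $\sum_{t,i}a_i(\p(t))\Delta_{i,t}$.

The terms $2t^{-2}$ contribute $O(kK)$. For a fixed $i$, the rounds with $T_i(t-1)<k$ contribute at most $2k$ more. In later rounds $T_i(t)\le2T_i(t-1)$, so
\[
\frac{a_i(\p(t))}{\sqrt{T_i(t-1)}}\le(1+\sqrt2)\big(\sqrt{T_i(t)}-\sqrt{T_i(t-1)}\big).
\]
These rounds contribute $O(\sqrt{\ln n}\sum_i\sqrt{T_i(n)})$. Finally, $\sum_i\sqrt{T_i(n)}\le\sqrt{|E|kKn}$.
\end{proof}

\section{Lower Bound}\label{sec:low}

\begin{theorem}\label{thm:low}
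Fix an integer $d\ge3$ and constants $1\le\alpha<1+\frac1{2d+1}$ and $1\le\gamma<d-1$. Unless ETH fails, no algorithm finds $\p\in\F$ with $r_{\D}(\p)\le\alpha\OPT$ in time $\exp((\log N)^\gamma)I^{O(1)}$. This holds even on acyclic series-parallel graphs with unit capacities.
\end{theorem}

The case $d=3$ excludes every ratio below $8/7$ in polynomial time. For $\alpha=1+\eps$ with $\eps\le1/8$, take the largest $d$ with $2d+1<1/\eps$. This excludes $\gamma=1/(2\eps)-3$.

\subsection{The graph}

We allow times in $\{0,\dots,2d+1\}$; dividing by $2d+1$ puts them in $[0,1]$. We also allow capacities above $1$. An edge of capacity $u$ is equivalent to $u$ parallel unit edges, because traversals are independent. Constants in this section may depend on $d$.

Take a 3-CNF formula with $n_0$ variables and no repeated clauses, where $n_0$ is large. Let $\ell=O(n_0^3)$ be the number of variables plus clauses. Set
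\[
b=(d-1)\big\lceil(2n_0)^{1/(d-1)}\big\rceil,\qquad \rho=\ell^5,\qquad R=\rho^{4bd+3},\qquad k=n_0(2R+1).
\]
Give the $2n_0$ literals $\lambda$ distinct codes $(\lambda_1,\dots,\lambda_d)$ of nonnegative integers with sum $b$. There are enough codes, since the first $d-1$ entries can be chosen freely below $b/(d-1)$. The sums are equal, so for literals $\lambda\ne\mu$ there is a $j$ with $\lambda_j>\mu_j$.

Each literal has two distributions. For $j=1,\dots,d$, let
\[
\P[\mathrm{Tag}_\lambda=j]=\rho^{2\lambda_j-2bj-2},\qquad
\P[\mathrm{Test}_\mu=2d+2-j]=\rho^{2bj+1-2\mu_j}/R ,
\]
with the remaining mass at $0$. Each tag probability is at most $\rho^{-2}$. Each test probability lies between $\rho/R$ and $\rho^{2bd+1}/R=(\rho R)^{-1/2}$. A tag $j'$ and a test value $2d+2-j$ add up to at least $2d+2$ exactly when $j'\ge j$. The probability of this pair of values is
\begin{equation}\label{eq:pair}
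\rho^{\,2(\lambda_{j'}-\mu_j)-2b(j'-j)-1}/R .
\end{equation}

The graph consists of a variable stage followed, in series, by one stage for each clause.

The \emph{variable stage} has one parallel component for each variable. The component is a zero edge of capacity $2R+1$, followed by two parallel branches, one for each literal of the variable. The branch of $\lambda$ is an edge of capacity $R+1$ with time $\mathrm{Tag}_\lambda$, followed by $R+1$ pairs of parallel edges in series. Each pair has a zero edge of capacity $R$ and a \emph{toll} edge of capacity $1$ and time $d+1$.

The \emph{stage of a clause} consists of parallel edges. One is a zero edge of capacity $k-R$. For each literal $\mu$ of the clause, there is an edge of capacity $R$ with time $\mathrm{Test}_\mu$.

In any solution, each variable sends $R$ paths through one branch and $R+1$ through the other. Call the literal with $R$ paths \emph{true}. Every solution thus encodes an assignment.

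\subsection{Analysis}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\OPT\le2d+1+o(1)$.
\end{lemma}
\begin{proof}
Encode a satisfying assignment. The paths of a true literal pay no toll, and each path of a false literal pays exactly one. In each clause, choose a true literal $\lambda$ and send its $R$ paths through $\mathrm{Test}_\lambda$. All other paths take the zero edge.

A path of a false literal has length at most $d+(d+1)$. A path of a true literal $\lambda$ can exceed $2d+1$ in only two ways. The first is that two tests are positive, which has probability at most $\ell^2d^2/(\rho R)$. The second is that its tag is $j'$ and some test is $2d+2-j$ with $j'\ge j$. For $\mu=\lambda$ and $j'\ge j$, the probability \eqref{eq:pair} is at most $1/(\rho R)$, because code entries lie in $[0,b]$. So the second way has probability at most $\ell d^2/(\rho R)$.

There are $n_0R$ such paths. The maximum therefore exceeds $2d+1$ with probability $O(\ell^3/\rho)$, and it is always $O(\ell)$. Since $\rho=\ell^5$, the claim follows.
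\end{proof}

\begin{lemma}\label{lem:no}
If the assignment encoded by $\p\in\F$ violates a clause, then $r_{\D}(\p)\ge(2d+2)(1-e^{-\rho})$.
\end{lemma}
\begin{proof}
A path that pays two tolls has length at least $2d+2$, so assume that there is none. In the branch of a false literal, all $R+1$ toll edges are used. Hence each of its $R+1$ paths pays a toll.

At least $R$ paths use test edges of the violated clause. Consider one of them. It uses $\mathrm{Test}_\mu$ for a false literal $\mu$, and it comes from the branch of some literal $\lambda$.
\begin{itemize}
\item If $\lambda$ is false, the path has paid $d+1$, and every positive test value is at least $d+2$.
\item If $\lambda$ is true, then $\lambda\ne\mu$. Choose $j$ with $\lambda_j>\mu_j$ and apply \eqref{eq:pair} with $j'=j$.
\end{itemize}
In both cases the path has length at least $2d+2$ with probability at least $\rho/R$. The paths are independent, so one of them does so with probability at least $1-e^{-\rho}$.
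\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:low}}]
Suppose that the formula is satisfiable. Since $\alpha(2d+1)<2d+2$, Lemmas~\ref{lem:yes} and~\ref{lem:no} show that every $\alpha$-approximate solution encodes a satisfying assignment. So we can decide the formula by running the algorithm and checking the encoded assignment.

The instance can be written in time $(R\ell)^{O(1)}$, and
\[
\log N\le\log I=O\big(n_0^{1/(d-1)}\log n_0\big).
\]
As $1\le\gamma<d-1$, the total time is $2^{o(n_0)}$.
\end{proof}

\begin{corollary}\label{cor:low}
Assume randomized ETH, and let $\alpha$ and $\gamma$ be as in Theorem~\ref{thm:low}. No online algorithm for series-parallel graphs always plays in $\F$, spends time $\exp((\log N)^\gamma)(Nt)^{O(1)}$ in round $t$, and has $\mathfrak R_\alpha(n)\le N^{O(1)}n^{1-\Omega(1)}$.
\end{corollary}
\begin{proof}
Simulate the algorithm on the graph above for $n=N^{C}$ rounds, where the constant $C$ makes $\mathfrak R_\alpha(n)/n\le o(1)$. If the formula is satisfiable, the expected average objective is at most $\alpha(2d+1)+o(1)$. By Markov's inequality and Lemma~\ref{lem:no}, some round encodes a satisfying assignment with probability bounded away from $0$. A constant number of repetitions decides the formula in time $2^{o(n_0)}$.
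\end{proof}

\section{Conclusion}

On networks of any fixed treewidth $w\ge2$, and under ETH, the time needed to approximate the minimum expected longest path length within $1+\eps$ is $\exp((\log N)^{\tilde\Theta(1/\eps)})$. This holds both offline and per round of a semi-bandit algorithm. The hardness needs random times and exact capacities together. With deterministic times the exponent of $\log N$ is a constant, and with the capacity slack \eqref{eq:relax} polynomial time suffices on every graph.

A factor $\log^3(1/\eps)$ remains between the two exponents. We do not determine the best polynomial-time ratio under exact capacities, and our lower bound says nothing about polynomial-time schemes for deterministic series-parallel networks. The dependence of our schemes on $\eps$ is too large for direct use in practice.

\appendix

\section{Proof of Lemma~\ref{lem:sig}}\label{app:sig}

\subsection{Poisson approximation with relative error}

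Fix a simple path $p$ with $\E[L(p)]\le1$, and write $L'=L'(p)$. For each $y\in\Y$, mark the $m_0$ edges of $p$ with the largest $\P[X_i'=y]$, and let $\mu_y$ be the least of these $m_0$ probabilities. If $p$ has fewer than $m_0$ edges, mark all of them and put $\mu_y=0$. At most $m$ edges are marked.

Since $\E[L']\le1$, we have $\mu_y\le1/(m_0\delta_0)\le J/m_0$. Each unmarked edge has $\P[X_i'=y]\le\mu_y$, and hence $\P[X_i'\ge\delta_0]\le gJ/m_0\le1/4$. In particular, it is allowed to be unmarked. Define
\[
S=\sum_{i\text{ unmarked}}Y_i,\qquad Z=\sum_{i\text{ unmarked}}Z_i,\qquad
\tilde L=\sum_{i\text{ marked}}X_i'+S+Z .
\]
Unlike $L'$, the variable $\tilde L$ lets an edge contribute more than once. The next proof charges each extra contribution to the many marked edges that could have made it instead.

\begin{lemma}\label{lem:poi}
For $0\le x\le2B$, we have $\P[\tilde L>(1+2\eps)x]\le e^\kappa\,\P[L'>x]$.
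\end{lemma}

\begin{proof}
We may assume that $p$ has at least $m_0$ edges, since otherwise $\tilde L=L'$.

\emph{(A) One extra value.} We claim that, for $y\in\Y$ and every real $x\le2B$,
\begin{equation}\label{eq:switch}
\mu_y\,\P[L'>x-(y-\delta_0)]\le\frac{5J}{m_0}\,\P[L'>x].
\end{equation}
Let $\mathcal A$ be the event $x-(y-\delta_0)<L'\le x$. For each of the $m_0$ edges $i$ marked for $y$, let $\mathcal B_i$ be the event that $X_i'=y$ and $x-y<L'-X_i'\le x$. By independence,
\[
\mu_y\,\P[\mathcal A,\ X_i'<\delta_0]\le\P[X_i'=y]\,\P[x-y<L'-X'_i\le x]=\P[\mathcal B_i].
\]
On $\mathcal A$, at most $J$ edges have $X'_i\ge\delta_0$. On $\mathcal B_i$, we have $L'>x$, and at most $J+1$ edges have value at least $\delta_0$. So at most $J+1$ of the events $\mathcal B_i$ occur together. Summing over $i$ gives
\[
(m_0-J)\,\mu_y\,\P[\mathcal A]\le(J+1)\,\P[L'>x].
\]
Now \eqref{eq:switch} follows from $(J+1)/(m_0-J)\le4J/m_0$ and $\mu_y\le J/m_0$.

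\emph{(B) Many extra values.} Let $W^*$ be independent of $L'$ and compound Poisson, with jumps $y-\delta_0$ at rate $4J\mu_y$ for $y\in\Y$. Applying \eqref{eq:switch} once for each jump gives
\begin{align*}
\P[L'+W^*>x]&\le\sum_{l\ge0}\frac{(4J)^l}{l!}\sum_{y_1,\dots,y_l\in\Y}\mu_{y_1}\cdots\mu_{y_l}\,
\P\Big[L'>x-\sum_{j\le l}(y_j-\delta_0)\Big]\\
&\le e^{20J^2g/m_0}\,\P[L'>x]=e^\kappa\,\P[L'>x].
\end{align*}

\emph{(C) The coupling.} Realize $L'$ and $\tilde L$ together by \eqref{eq:couple}. Call an unmarked edge \emph{active} if $X'_i\ge\delta$. Then $\tilde L-L'$ is the sum, over the active edges, of $Y_i$ and of the jumps after the first. Let $W$ be the same sum with each term $v$ replaced by $(v-\delta_0)_+$.

On an active edge, $\delta_0\le\eps X_i'$. Every jump $y\ge\delta$ satisfies $y\le(1+2\eps)(y-\delta_0)$. Hence
\[
\tilde L\le(1+2\eps)(L'+W).
\]

Condition on all the $X'_i$, and suppose $L'\le x$. There are at most $J$ active edges, and their contributions to $W$ are independent. On an active edge, the later jumps are dominated by a fresh copy of the Poisson process, whose rates are at most $2\mu_y$ for $y\ge\delta$. Independently, $Y_i$ keeps its law. It takes each value $y\in\Y\cap[\delta_0,\delta)$ with probability at most $2\mu_y$, and these probabilities add up to at most $1/2$. As in \eqref{eq:couple}, $(Y_i-\delta_0)_+$ is thus dominated by a compound Poisson variable with jumps $y-\delta_0$ at rates $4\mu_y$ for $y<\delta$.

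So the conditional law of $W$ is dominated by that of $W^*$ whenever $L'\le x$. Therefore
\[
\P[\tilde L>(1+2\eps)x]\le\P[L'+W>x]\le\P[L'+W^*>x],
\]
and (B) completes the proof.
\end{proof}

\subsection{The small values}

Let $\Lambda(\theta)=\ln\E[e^{\theta S}]$. Cram\'er's change of measure shows that the Chernoff bound for $S$ is nearly exact after a small shift.

\begin{lemma}\label{lem:tilt}
For each $x\in\X$ there is a multiple $\theta_x\in[0,\bar\theta]$ of $\kappa/(4B)$ with $\Lambda(\theta_x)\le4B\bar\theta$ and
\[
e^{\Lambda(\theta_x)-\theta_x(1+2\eps)x}\le e^{2\kappa}\big(\P[S>x]+\kappa/k\big).
\]
\end{lemma}

\begin{proof}
Under the measure with density $e^{\theta S-\Lambda(\theta)}$, the variable $S$ is still a sum of independent variables in $[0,\delta]$. It has mean $\Lambda'(\theta)$ and variance at most $\delta\Lambda'(\theta)$. Write $\Psi(\theta)=e^{\Lambda(\theta)-\theta(1+2\eps)x}$. There are three cases.

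If $\Lambda'(\bar\theta)\le(1+\eps)x$, take $\theta=\bar\theta$. Convexity gives $\Lambda(\theta)\le\theta\Lambda'(\theta)$. Since $x\ge\eps$, we get $\Psi(\theta)\le e^{-\theta\eps x}\le\kappa/k$.

Otherwise, if $\Lambda'(0)\ge(1+\eps)x$, take $\theta=0$. Chebyshev's inequality gives
\[
\P[S\le x]\le\frac{\delta\Lambda'(0)}{(\Lambda'(0)-x)^2}\le\frac{\delta(1+\eps)x}{(\eps x)^2}\le2\eps^4 .
\]
Hence $\Psi(0)=1\le e^\kappa\P[S>x]$.

In the remaining case, take $\theta\in(0,\bar\theta)$ with $\Lambda'(\theta)=(1+\eps)x$. By the same estimate, $x<S<(1+2\eps)x$ has probability at least $1-2\eps^4$ under the new measure. Changing the measure back gives $\P[S>x]\ge(1-2\eps^4)\Psi(\theta)\ge e^{-\kappa}\Psi(\theta)$.

In every case $\Lambda(\theta)\le\theta(1+\eps)x\le4B\bar\theta$. Rounding $\theta$ down to a multiple of $\kappa/(4B)$ does not increase $\Lambda$, and it multiplies $\Psi$ by at most $e^\kappa$.
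\end{proof}

\subsection{Proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sig}}]
(1) All rounding is upward, so each counter is at least the sum that it represents. The stored distributions dominate the sums over their marked edges. On unmarked edges, use $X_i'\le Y_i+Z_i$. The sum of the $Z_i$ is dominated by $\hat Z$. The sum of the $Y_i$ is dominated by $\hat S$, by the Chernoff bound. All these parts are independent.

(2) Use the marks chosen above, numbered from $0$ along $p$, and the tilts of Lemma~\ref{lem:tilt}.

\emph{Counters.} After joins of depth at most $h$, a counter that represents the sum $v$ has value at most
\begin{equation}\label{eq:counter}
(1+\eta)^{h+1}(v+N\xi)\le\Big(1+\frac\kappa\Gamma\Big)v+\frac{\kappa}{gk}.
\end{equation}
We have $H(p)\le1$, $M(p)\le1$, $\sum_i\nu_{i,y}\le2/\delta$ and $\Lambda(\theta_x)\le4B\bar\theta$. All of these are at most $\Gamma/2$, so no signature is discarded. The bounds on $\hat H_\sigma$ and $\hat M_\sigma$ follow from \eqref{eq:counter}.

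\emph{Comparing tails.} For nonnegative random variables, write $A\preceq_\beta C$ if
\[
\P[A>(1+4\eps)x]+\tfrac1k\le e^\beta\big(\P[C>x]+\tfrac1k\big)\qquad\text{for all }x\le2B.
\]
This is automatic for $x<0$. If $A\preceq_\beta C$ and $A'\preceq_{\beta'}C'$, then the independent sums satisfy
\begin{equation}\label{eq:sum}
A+A'\preceq_{\beta+\beta'}C+C'.
\end{equation}
To see this, condition on $A'$ and use the first relation at $x-A'/(1+4\eps)$. Then condition on $C$ and use the second at $x-C$. The same proof works for any common factor in place of $1+4\eps$. We now compare the three parts of $\hat L_\sigma$ with those of $\tilde L$.

\emph{Marked edges.} Let $A$ be the distribution stored for a dyadic interval of length $2^l$. Let $C$ be the sum of $X'_i+\eps/m$ over its edges. By induction on $l$, using \eqref{eq:rd} and \eqref{eq:sum},
\[
\P[A>(1+\eps')^{l+1}x]+\tfrac1k\le e^{(2^{l+1}-1)\kappa/m}\big(\P[C>x]+\tfrac1k\big)\qquad(x\le2B).
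\]
Here $(1+\eps')^{l+1}\le e^\eps\le1+4\eps\le 2$, so \eqref{eq:rd} is used only at points up to $4B$. The intervals have total length at most $m$. Hence the sum of the stored distributions is $\preceq_{2\kappa}\sum_{i\text{ marked}}X_i'+\eps$.

\emph{Jumps.} By \eqref{eq:counter}, $\hat Z$ is dominated by $Z^++Z^0$. Here $Z^+$ has the rates of $Z$ multiplied by $1+\kappa/\Gamma$, and $Z^0$ is nonzero with probability at most $\kappa/k$. Keeping each jump of $Z^+$ with probability $1/(1+\kappa/\Gamma)$ gives $Z$. If $Z^+>x$ with $0\le x\le2B$, then some set of at most $2B/\delta+1\le\Gamma$ jumps already exceeds $x$. All of them are kept with probability at least $e^{-\kappa}$. Thus $\P[\hat Z>x]\le e^\kappa\P[Z>x]+\kappa/k$, and $\hat Z\preceq_\kappa Z$.

\emph{Small values.} For $\eps\le x\le2B$, choose $x'\in\X\cap[x,(1+\eps)x]$. Then $(1+4\eps)x\ge(1+2\eps)x'$, and \eqref{eq:counter} gives $\hat\Lambda_{x'}\le\Lambda(\theta_{x'})+2\kappa$. By Lemma~\ref{lem:tilt},
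\[
\P[\hat S>(1+4\eps)x]\le e^{4\kappa}\big(\P[S>x]+\kappa/k\big).
\]
For $x<\eps$ we have $\P[S+\eps>x]=1$. Hence $\hat S\preceq_{5\kappa}S+\eps$.

By \eqref{eq:sum}, these three comparisons give $\hat L_\sigma\preceq_{8\kappa}\tilde L+2\eps$. For $0\le x\le B$, use this at the point $(1+2\eps)x+2\eps\le2B$ and then apply Lemma~\ref{lem:poi}:
\[
\P\big[\hat L_\sigma>(1+4\eps)((1+2\eps)x+2\eps)\big]+\tfrac1k\le e^{9\kappa}\big(\P[L'>x]+\tfrac1k\big).
\]
This proves the lemma with $c=9$.
\end{proof}

\section{Proof of Lemma~\ref{lem:obj}}\label{app:obj}

\begin{proof}
Write $U^\star=\max_jL'(p_j^\star)$, $H^\star=\sum_jH(p^\star_j)$ and $U=\max_jL'(q_j)$.

\emph{(A) A lower bound on $\OPT$.} Call a traversal \emph{huge} if its time exceeds $1/\eps$. By Markov's inequality, $\p^\star$ has no huge traversal with probability at least $1-\eps$. Given this event, the times remain independent and stochastically dominate the $X_i'$. The event thus contributes at least $(1-\eps)\E[U^\star]$ to $\OPT$. The disjoint events on which exactly one traversal is huge contribute at least $(1-\eps)H^\star$. Hence
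\begin{equation}\label{eq:optlow}
\OPT\ge(1-\eps)\big(\E[U^\star]+H^\star\big).
\end{equation}

\emph{(B) Values up to $\varphi(B)$.} For each $x\in[\eps,B]$, the set $\X$ has a point in $[x/(1+\eps),x]$. So \eqref{eq:tails} gives $\P[U>\varphi(x)]\le\P[U^\star>x/(1+\eps)]+O(\kappa)$. Since $\kappa B=\eps$ and $\E[U^\star]\le1$,
\[
\E[\min\{U,\varphi(B)\}]\le c\eps+(1+c\eps)\int_0^B\P[U>\varphi(x)]\,dx\le\E[U^\star]+O(\eps).
\]

\emph{(C) Values above $\varphi(B)$.} By \eqref{eq:tails} at $B$ and Markov's inequality, $\P[U>\varphi(B)]=O(\eps^2)$. The variables $L'(q_j)$ are independent, so
\[
\sum_j\P[L'(q_j)>\varphi(B)]\le-\ln\big(1-\P[U>\varphi(B)]\big)=O(\eps^2).
\]
Fix a walk and stop at the first edge where its partial sum exceeds $\varphi(B)$. The excess at that point is at most $1/\eps$. The rest of the walk is independent of the past and has mean at most $2$. Therefore
\[
\E[(U-\varphi(B))_+]\le(1/\eps+2)\sum_j\P[L'(q_j)>\varphi(B)]=O(\eps).
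\]

Finally, $X_i\le(1+\eps)X'_i+X_i\mathbf 1\{X_i>1/\eps\}$. By (B), (C) and the hypothesis on $H$,
\[
\E[r_{\D}(\q)]\le(1+\eps)\E[U]+\sum_j\E[H(q_j)]\le(1+\eps)\big(\E[U^\star]+H^\star\big)+O(\eps).
\]
By \eqref{eq:optlow} and $\OPT>1/2$, this is at most $(1+O(\eps))\OPT$.
\end{proof}

\end{document}
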